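\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[lined,boxruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textbf{A one-trial proof of the complexity bound for universal nonmonotone line searches in multiobjective optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof of the main theorem of Pinheiro and Grapiglia (Comput. Appl. Math. 44: 56, 2025) on nonmonotone line searches for multiobjective problems over convex sets. When the gradient of the $i$th objective is $\theta_i$-H\"older continuous and the nonmonotone terms are summable, their theorem yields an $\epsilon$-approximate Pareto critical point within $\mathcal{O}\left(\epsilon^{-(1+1/\theta_{\min})}\right)$ iterations, where $\theta_{\min}=\min_i\theta_i$. We prove the general form of the theorem, with the same assumptions and the same constants. The argument singles out one trial point by its length and checks that this point passes the acceptance test. It needs no separate termination argument, no analysis of rejected trials, and no distinction between full and reduced steps. The same argument covers gradients that are only uniformly continuous. We also derive the bound for the max-type nonmonotone rule, a case that Pinheiro and Grapiglia left open.
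\\[2mm]
{\bf Keywords:} Multiobjective optimization; Armijo rule; Nonmonotone line searches; H\"older continuity; Worst-case complexity
\end{abstract}

\section{Introduction}
\subsection*{Motivation}

This work concerns line search methods for minimizing several smooth, possibly nonconvex, functions over a closed convex set. Such methods include the steepest descent method \cite{Fliege}, the projected gradient method \cite{Drummond}, and their nonmonotone variants \cite{FS,MITA}. Pinheiro and Grapiglia \cite{PG} placed instances of these methods in a single scheme, in which a vector $\nu_k\geq 0$ relaxes the Armijo condition \cite{Armijo} at iteration $k$. The scheme is universal in the sense of \cite{Nesterov}, as it does not use the H\"older constants of the gradients. Their main result \cite[Theorem 3.6]{PG} bounds the number of iterations needed to reach approximate Pareto criticality.\footnote{All references to the contents of \cite{PG} are to the arXiv version of November 2024.}

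The proof in \cite{PG}, which builds on \cite{GS}, has three stages. First, a limit of difference quotients shows that backtracking terminates (Lemma 3.3). Second, the stepsizes are bounded from below (Lemma 3.4). For this, an auxiliary monotone line search is introduced, and two cases are considered according to whether it accepts the unit step. If it does not, an objective that rejected the preceding trial is selected, and the resulting inequality is solved for the stepsize. Third, the decreases are summed. The most direct related argument that we know is due to Amaral, Assun\c{c}\~ao, Krulikovski and Souza \cite[Lemmas 1 and 2]{AAKS}, for a monotone proximal block method. As in the scalar Lipschitz analysis of \cite{BAC}, they solve for an interval of acceptable stepsizes, which also proves termination. They then convert this interval into a uniform stepsize bound, and estimate the decrease separately for full and reduced steps. A bound of the same order is obtained in \cite{MIY}, for a method whose acceptance test depends on the tolerance.

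Here we replace the first two stages by the verification of a single trial. Let $\sigma$ be the criticality measure at the current point, so that the search direction has norm $\mathcal{O}(\sigma)$. We measure the trial with stepsize $\beta^\ell$ by the length $\beta^\ell\sigma$, and we fix a number $r\leq\epsilon$ of order $\epsilon^{1/\theta_{\min}}$. When $\sigma>\epsilon$, the trial lengths start above $r$ and shrink by the factor $\beta$, so one of them lies in $[r,r/\beta)$. One integral shows that this trial is acceptable for all the objectives. The search therefore stops there or earlier, and it does not matter which. A step of length at least $r$, along a slope of order at least $\epsilon$, gains a multiple of $\epsilon r$. This accounts for the exponent $1+1/\theta_{\min}$.

The original proof is already elementary, and what we simplify is its structure. The two tools that remain are classical, and both also underlie \cite{PG,AAKS}: the integral estimate of the linearization error (see \cite{Nesterov,Yashtini}) and the telescoping sum, which we finish as in \cite{GS,PG}. Comparing a backtracking search with steps known to be acceptable goes back to Armijo \cite{Armijo}, and estimating the length of a step through the modulus of continuity of the gradient is an idea found in \cite[Section 14.2]{OR}. No result from these works is assumed in the proofs below.

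\subsection*{Contents}
Section \ref{sec:problem} states the problem and the criticality measure. Section \ref{sec:main} recalls the method and proves the complexity bound. Section \ref{sec:cases} treats three standard choices of the nonmonotone terms.

\subsection*{Notations}
We write $I=\{1,\ldots,m\}$, and $[v]_i$ for the $i$th component of $v\in\mathbb{R}^m$. The nonnegative orthant is $\mathbb{R}^m_+$, the Euclidean norm is $\|\cdot\|$, and $|A|$ is the number of elements of a finite set $A$. For $x\in\Omega$, we put $\Omega-x=\{y-x : y\in\Omega\}$.

\section{Problem Definition}\label{sec:problem}

Let $\Omega\subset\mathbb{R}^n$ be nonempty, closed and convex, and let $F:\mathbb{R}^n\to\mathbb{R}^m$ be continuously differentiable. The problem is
\begin{equation}
\min_{x\in\Omega}\ F(x)=(f_1(x),\ldots,f_m(x))^T.
\label{eq:problem}
\end{equation}
A point $x\in\Omega$ is \emph{Pareto critical} if no $d\in\Omega-x$ satisfies $\nabla f_i(x)^Td<0$ for all $i\in I$. Define
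\begin{equation*}
s(x)=\arg\min_{d\in\Omega-x}\left\{\max_{i\in I}\nabla f_i(x)^Td+\frac{\|d\|^2}{2}\right\}.
\end{equation*}
The minimizer exists and is unique by strong convexity, and it vanishes exactly when $x$ is Pareto critical \cite{Drummond,Fliege}.

\begin{definition}[\cite{PG}]
A point $x\in\Omega$ with $\|s(x)\|\leq\epsilon$ is called an $\epsilon$-approximate Pareto critical point of \eqref{eq:problem}.
\end{definition}

\noindent The map $s$ will enter the proofs only through the two inequalities in \eqref{eq:direction}.

\section{Complexity of Universal Nonmonotone Line Searches}\label{sec:main}

The method of Pinheiro and Grapiglia is the following. Its trial points, and hence its iterates, belong to $\Omega$ by convexity.

\medskip
\begin{algorithm}[H]
\caption{Universal Nonmonotone Line Search Method \cite{PG}}\label{algo}
\noindent\textbf{Step 0.} Fix $x_0\in\Omega$, $c_1,c_2>0$ and $\beta,\rho\in(0,1)$. Put $k:=0$.
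\\[0.2cm]
\noindent\textbf{Step 1.} Select $m_k\in\{0,\ldots,m\}$ and a direction $d_k\in\Omega-x_k$ with
\begin{equation}
\max_{i\in I}\nabla f_i(x_k)^Td_k\leq-c_1\|s(x_k)\|^2,\qquad \|d_k\|\leq c_2\|s(x_k)\|.
\label{eq:direction}
\end{equation}
\noindent\textbf{Step 2.} For $\ell=0,1,2,\ldots$, select $\nu_{k,\ell}\in\mathbb{R}^m_+$. Stop at the first index $\ell=\ell_k$ for which
\begin{equation}
f_i(x_k+\beta^\ell d_k)\leq f_i(x_k)+\rho\beta^\ell\nabla f_i(x_k)^Td_k+[\nu_{k,\ell}]_i\quad\forall i\in I
\label{eq:test}
\end{equation}
and at least $m_k$ of these inequalities hold without the term $[\nu_{k,\ell}]_i$.
\\[0.2cm]
\noindent\textbf{Step 3.} Put $\alpha_k=\beta^{\ell_k}$, $\nu_k=\nu_{k,\ell_k}$ and $x_{k+1}=x_k+\alpha_kd_k$. Increase $k$ by one and return to Step 1.
\end{algorithm}
\medskip

\noindent We work under the assumptions of \cite{PG}, each imposed for every $i\in I$.
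\\[0.2cm]
\noindent\textbf{A1} There are $H_i>0$ and $\theta_i\in(0,1]$ with $\|\nabla f_i(x)-\nabla f_i(y)\|\leq H_i\|x-y\|^{\theta_i}$ for $x,y\in\Omega$.
\\[0.2cm]
\noindent\textbf{A2} The function $f_i$ has a lower bound $f_i^*\in\mathbb{R}$ on $\Omega$.
\\[0.2cm]
\noindent\textbf{A3} The averages of $[\nu_k]_i$ tend to zero. That is, for each $\delta>0$ there is $C_i(\delta)>0$ with
\begin{equation}
\sum_{k=0}^{T-1}[\nu_k]_i\leq T\delta\quad\text{whenever } T\geq C_i(\delta).
\label{eq:C}
\end{equation}

The lemma below contains all that we need to know about the line search.

\begin{lemma}\label{lem:trial}
Assume A1, and let $0<r\leq\epsilon$ satisfy
\begin{equation}
\frac{H_ic_2^{1+\theta_i}}{1+\theta_i}\left(\frac{r}{\beta}\right)^{\theta_i}\leq(1-\rho)c_1\epsilon\quad\forall i\in I.
\label{eq:r}
\end{equation}
If $\|s(x_k)\|>\epsilon$, then Step 2 terminates and
\begin{equation}
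f_i(x_{k+1})\leq f_i(x_k)+[\nu_k]_i-\rho c_1\epsilon r\quad\forall i\in I.
\label{eq:decrease}
\end{equation}
\end{lemma}

\begin{proof}
Write $\sigma=\|s(x_k)\|$ and $g_i=\nabla f_i(x_k)^Td_k$, so that $g_i\leq-c_1\epsilon\sigma$ and $\|d_k\|\leq c_2\sigma$ by \eqref{eq:direction}. Since $\sigma\geq r$, there is an integer $\ell\geq0$ such that $t=\beta^\ell$ satisfies
\begin{equation}
r\leq t\sigma<r/\beta.
\label{eq:window}
\end{equation}
For every $i\in I$, using first A1 and then \eqref{eq:window} and \eqref{eq:r}, we get
\begin{equation}
\begin{split}
f_i(x_k+td_k)-f_i(x_k)-tg_i&=\int_0^t\bigl(\nabla f_i(x_k+ud_k)-\nabla f_i(x_k)\bigr)^Td_k\,du\\
&\leq\frac{H_i(c_2t\sigma)^{1+\theta_i}}{1+\theta_i}\leq(1-\rho)c_1\epsilon\,t\sigma\leq-(1-\rho)tg_i.
\end{split}
\label{eq:integral}
\end{equation}
So all the inequalities \eqref{eq:test} hold for this $\ell$, even without the terms $[\nu_{k,\ell}]_i$. Hence Step 2 terminates with $\alpha_k\geq t$. Then $\alpha_kg_i\leq-c_1\epsilon\,t\sigma\leq-c_1\epsilon r$, and \eqref{eq:test} for $\ell_k$ gives \eqref{eq:decrease}.
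\end{proof}

We can now prove Theorem 3.6 of \cite{PG}. Its constants are $\theta_{\min}=\min_{i\in I}\theta_i$,
\begin{equation}
\kappa_1=\min\left\{1,\ \min_{i\in I}\beta\left[\frac{(1+\theta_i)c_1(1-\rho)}{c_2^{1+\theta_i}H_i}\right]^{\frac{1}{\theta_i}}\right\}
\quad\text{and}\quad\kappa_2=c_1\rho\kappa_1,
\label{eq:kappa}
\end{equation}
and we abbreviate
\begin{equation*}
\delta_\epsilon=\kappa_2\,\epsilon^{1+\frac{1}{\theta_{\min}}}.
\end{equation*}

\begin{theorem}[Pinheiro and Grapiglia]\label{thm:main}
Assume A1--A3, and let $\epsilon\in(0,1)$. If the iterates of Algorithm~\ref{algo} satisfy $\|s(x_k)\|>\epsilon$ for $k=0,\ldots,T-1$, then
\begin{equation*}
T\leq\min_{i\in I}\max\left\{C_i\left(\frac{\delta_\epsilon}{2}\right),\ \frac{2(f_i(x_0)-f_i^*)}{\delta_\epsilon}\right\}.
\end{equation*}
\end{theorem}

\begin{proof}
Take $r=\kappa_1\epsilon^{1/\theta_{\min}}$, so that $\rho c_1\epsilon r=\delta_\epsilon$. As $\kappa_1\leq1$, $\epsilon<1$ and $\theta_{\min}\leq\theta_i\leq1$, we have $r\leq\epsilon$ and $(r/\beta)^{\theta_i}\leq(\kappa_1/\beta)^{\theta_i}\epsilon$. Thus \eqref{eq:r} follows from \eqref{eq:kappa}. Summing \eqref{eq:decrease} and using A2, we obtain
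\begin{equation}
T\delta_\epsilon\leq f_i(x_0)-f_i^*+\sum_{k=0}^{T-1}[\nu_k]_i\quad\forall i\in I.
\label{eq:sum}
\end{equation}
If $T\geq C_i(\delta_\epsilon/2)$, the last sum is at most $T\delta_\epsilon/2$ by \eqref{eq:C}, and so $T\leq2(f_i(x_0)-f_i^*)/\delta_\epsilon$.
\end{proof}

This completes the proof of the main theorem. The rest of the paper records consequences and variants of the argument.

\begin{remark}
Under A1, Step 2 always terminates. If $s(x_k)\neq0$, apply Lemma~\ref{lem:trial} with $0<\epsilon<\|s(x_k)\|$ and $r$ small enough. If $s(x_k)=0$, then $d_k=0$ and the first trial is accepted.
\end{remark}

\begin{remark}
We did not need the uniform stepsize bound of \cite[Lemma 3.4]{PG}. That bound is also used there to count function evaluations, and the same calculation provides it. With $r=\kappa_1\epsilon^{1/\theta_{\min}}$, choose $t=\beta^\ell$ by $r\leq t\epsilon<r/\beta$ instead of \eqref{eq:window}. Since $\sigma>\epsilon$ and $\theta_i\leq1$, we have $(t\sigma)^{\theta_i}\leq(r/\beta)^{\theta_i}\sigma/\epsilon$. The integral in \eqref{eq:integral} is then at most $(1-\rho)c_1t\sigma^2\leq-(1-\rho)tg_i$. Hence $\alpha_k\geq t\geq\kappa_1\epsilon^{(1-\theta_{\min})/\theta_{\min}}$.
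\end{remark}

\begin{remark}
Because no inequality was solved for the stepsize, the power form of A1 is not essential. Suppose only that the gradients are uniformly continuous on $\Omega$. Given $\epsilon>0$, take $r\in(0,\epsilon]$ so small that
\begin{equation*}
\|\nabla f_i(x)-\nabla f_i(y)\|\leq(1-\rho)\frac{c_1}{c_2}\,\epsilon\quad\text{for all } i\in I \text{ and } x,y\in\Omega \text{ with } \|x-y\|\leq\frac{c_2r}{\beta}.
\end{equation*}
Since $t\|d_k\|\leq c_2t\sigma<c_2r/\beta$, the integral in \eqref{eq:integral} is again at most $(1-\rho)c_1\epsilon\,t\sigma$. Thus \eqref{eq:decrease} and Theorem~\ref{thm:main} hold with $\delta_\epsilon$ redefined as $\rho c_1\epsilon r$. This covers every continuously differentiable $F$ when $\Omega$ is compact.
\end{remark}

Global convergence \cite[Corollary 3.7]{PG} follows from the same sum.

\begin{corollary}
Under A1--A3, the iterates of Algorithm~\ref{algo} satisfy $\liminf_{k\to\infty}\|s(x_k)\|=0$. If, in addition, $\sum_{k}[\nu_k]_i<\infty$ for some $i\in I$, then $\|s(x_k)\|\to0$.
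\end{corollary}

\begin{proof}
Fix $\epsilon\in(0,1)$, and let $N(T)=|\{k<T:\|s(x_k)\|>\epsilon\}|$. By \eqref{eq:direction} and \eqref{eq:test}, every iteration satisfies $f_i(x_{k+1})\leq f_i(x_k)+[\nu_k]_i$, and those counted by $N(T)$ satisfy \eqref{eq:decrease}. So \eqref{eq:sum} holds for every $T$ with $N(T)\delta_\epsilon$ on its left-hand side. By A3, $N(T)/T\to0$, and hence $\|s(x_k)\|\leq\epsilon$ infinitely often. In the summable case $N(T)$ is bounded, and hence $\|s(x_k)\|\leq\epsilon$ for all large $k$.
\end{proof}

\section{Particular Cases}\label{sec:cases}

We now consider three ways of choosing the nonmonotone terms. The first is any summable sequence, which includes the monotone choice $\nu_k=0$ of \cite{Drummond}. The second is the average-type rule of Zhang and Hager \cite{ZH}, used for multiobjective problems in \cite{FS,MITA}. In the form given in \cite{PG}, it takes $\nu_{k,\ell}=\nu_k$, where
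\begin{equation}
\nu_0=0,\qquad\nu_{k+1}=(1-\lambda_{k+1})\bigl(F(x_k)+\nu_k-F(x_{k+1})\bigr),\qquad 0<\lambda_{\min}\leq\lambda_{k+1}\leq1.
\label{eq:average}
\end{equation}
These vectors are nonnegative by \eqref{eq:direction} and \eqref{eq:test}. The third is the max-type rule of Grippo, Lampariello and Lucidi \cite{GLL}, with integer memory $M\geq0$:
\begin{equation}
[\nu_{k,\ell}]_i=\max_{0\leq j\leq\min\{k,M\}}f_i(x_{k-j})-f_i(x_k).
\label{eq:max}
\end{equation}

The complexity of \eqref{eq:max} is left open at the end of Section 4 of \cite{PG}, because the summability of its terms is unclear. However, summability is not needed for either \eqref{eq:average} or \eqref{eq:max} if one argues directly from \eqref{eq:decrease}. Item (b) below adapts the argument of \cite{ZH}. Item (c) is the multiobjective H\"older counterpart of a scalar result of Cartis, Sampaio and Toint \cite{CST}.

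\begin{corollary}\label{cor:cases}
Assume A1 and A2, let $\epsilon\in(0,1)$, and suppose that $\|s(x_k)\|>\epsilon$ for $k=0,\ldots,T-1$. Then, for each $i\in I$:
\begin{itemize}
\item[(a)] $T\leq\bigl(f_i(x_0)-f_i^*+\sum_{k=0}^\infty[\nu_k]_i\bigr)/\delta_\epsilon$ if the series converges;
\item[(b)] $T\leq(f_i(x_0)-f_i^*)/(\lambda_{\min}\delta_\epsilon)$ under the rule \eqref{eq:average};
\item[(c)] $T\leq(M+1)(f_i(x_0)-f_i^*)/\delta_\epsilon$ under the rule \eqref{eq:max}.
\end{itemize}
In all three cases, $T=\mathcal{O}\left(\epsilon^{-(1+1/\theta_{\min})}\right)$.
\end{corollary}

\begin{proof}
Item (a) follows from \eqref{eq:sum}, whose proof did not use A3. For the other items, put $R_k=f_i(x_k)+[\nu_k]_i$. With $r=\kappa_1\epsilon^{1/\theta_{\min}}$, inequality \eqref{eq:decrease} reads $f_i(x_{k+1})\leq R_k-\delta_\epsilon$ for $k<T$.

Under \eqref{eq:average}, this gives
\begin{equation*}
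R_{k+1}=R_k-\lambda_{k+1}\bigl(R_k-f_i(x_{k+1})\bigr)\leq R_k-\lambda_{\min}\delta_\epsilon.
\end{equation*}
Since $R_0=f_i(x_0)$ and $R_T\geq f_i^*$, item (b) follows.

Under \eqref{eq:max}, we show by induction that $f_i(x_k)\leq f_i(x_0)-k\delta_\epsilon/(M+1)$ for $k\leq T$. This is clear for $k=0$. Suppose that it holds up to some $k<T$. As $R_k=f_i(x_j)$ for some $j$ with $\max\{0,k-M\}\leq j\leq k$, we get
\begin{equation*}
f_i(x_{k+1})\leq R_k-\delta_\epsilon\leq f_i(x_0)-\frac{k-M}{M+1}\,\delta_\epsilon-\delta_\epsilon=f_i(x_0)-\frac{k+1}{M+1}\,\delta_\epsilon.
\end{equation*}
The case $k=T$ and A2 give (c).
\end{proof}

\section{Conclusion}

We proved the complexity theorem of Pinheiro and Grapiglia, with its original assumptions and constants, by checking one trial point per iteration and summing the resulting decreases. This single check shows both that the line search terminates and that it makes enough progress, whether or not backtracking occurs. It remains valid for uniformly continuous gradients. The decrease it provides also gives the bound $\mathcal{O}\left(\epsilon^{-(1+1/\theta_{\min})}\right)$ for the average-type and max-type rules, with no summability argument.

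\end{document}
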